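# On the frozen-time eigenvalues of prescribed-time attractive linear systems: a counterexample and a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Shakouri (2022) states that a prescribed-time attractive linear system has a Hurwitz matrix near the convergence time, provided the moduli of its entries have finite or infinite limits. This note shows that the statement is false in every dimension $n\ge2$, so no proof at full strength exists. It is true for continuous scalar systems. In all dimensions we give a short proof of a corrected theorem under two additional assumptions: the entries are meromorphic at the convergence time, and the overshoot is bounded or grows slowly enough. Neither assumption can be dropped. The overshoot assumption excludes underactuated feedback loops. For single-input loops in controllable canonical form with power-law gains we give a separate test, which confirms the original paper's example.

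**Key words:** prescribed-time attractivity, frozen-time eigenvalues, time-varying systems, counterexample.

## 1 Introduction

A prescribed-time controller brings the state to the origin at an instant $\tau$ chosen by the designer. Linear designs achieve this with gains that become unbounded as $t\to\tau$ (Song et al. 2017, Zhou 2020). An implementation may therefore freeze the gains shortly before $\tau$, and one needs to know whether the resulting time-invariant loop is stable.

On an infinite horizon, the eigenvalues of $A(t)$ do not decide the stability of $\dot x=A(t)x$. Wu (1974) gave a stable system with a positive frozen-time eigenvalue, and Josić and Rosenbaum (2008) explain how examples of the opposite kind are built. Positive results require control of the variation of $A$, as in the asymptotic theorem of Levinson (1948) and the instability theorem of Skoog and Lau (1972) for slowly varying systems.

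Shakouri (2022, Theorem 3) asserts that prescribed-time attractivity, together with a limit condition on the entries, forces frozen-time stability near $\tau$. Abdel Aal et al. (2026) revisit that paper's results on singularity and compute the terminal error caused by freezing. We are not aware of an earlier correction of the stability assertion.

This note does not give a simpler proof of that assertion, because the assertion is false. Theorem 1 disproves it for $n\ge2$ and proves it for continuous scalar systems. Theorem 2 recovers its conclusion, with a rate, for meromorphic systems with restricted overshoot. The proof consists of one integration along a left eigenvector and uses no Lyapunov inequality or lemma from the original paper. The idea of exploiting eigenvectors of finite variation comes from Levinson's work. Theorem 3 is a standard high-gain scaling argument for canonical-form loops with power-law gains, which Theorem 2 does not cover. Section 4 applies it to two controllers.

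## 2 Preliminaries

### 2.1 Notations

Throughout, $r=r(t)=\tau-t$, and a dot denotes $d/dt$, so $\dot r=-1$. The symbol $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\mathbb I_n$ is the identity matrix. The largest real part of an eigenvalue of $A$ is $\lambda_{\max}(A)$, and $A$ is *Hurwitz* if $\lambda_{\max}(A)<0$. "Near $\tau$" means on some interval $[\tau-\varepsilon,\tau)$ with $\varepsilon>0$.

Let $\mathcal K_m$ be the field of complex Laurent series in $r^{1/m}$ that have finitely many negative powers and converge for small $r>0$. A function is *meromorphic at $\tau$* if it is given near $\tau$ by a series in $\mathcal K_1$. Rational functions of $t$ are examples.

### 2.2 Problem Formulation

Consider
$$\dot x=A(t)x,\qquad t\in[0,\tau),\tag{1}$$
where $A(t)\in\mathbb R^{n\times n}$ is continuous in $t$ and may depend on $\tau$. Let $\Phi(t,s)$ be the transition matrix.

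**Definition 1.** System (1) is *prescribed-time attractive* (PTA) if every solution, from every initial time in $[0,\tau)$, tends to zero as $t\to\tau^-$. Its *overshoot* is
$$M(s)=\sup_{s\le t<\tau}\|\Phi(t,s)\|.$$

Our counterexamples depend on $t$ and $\tau$ only through $r$. They are therefore PTA for every choice of $\tau>0$, as the original definition requires. The statement in question is the following.

**Claim S** (Shakouri 2022, Theorem 3). *If (1) is PTA and each $|A_{ij}(t)|$ has a limit in $[0,\infty]$ as $t\to\tau^-$, then $A(t)$ is Hurwitz near $\tau$.*

**Problem 1.** In which dimensions does Claim S hold?

**Problem 2.** Which further assumptions make $A(t)$ Hurwitz near $\tau$?

## 3 Main Results

We first settle Problem 1.

**Theorem 1.** *Claim S is true for $n=1$ and false for every $n\ge2$. In particular, system (1) with*
$$A(t)=\begin{bmatrix}7/r&-8/r^2\\ 9&-11/r\end{bmatrix}\tag{2}$$
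*satisfies its hypotheses but has the eigenvalue $1/r>0$ at every $t<\tau$.*

**Proof.** The moduli of the entries of (2) tend to $9$ or to $\infty$. Put
$$X(t)=\begin{bmatrix}r&8r^2\\ r^2&9r^3\end{bmatrix}.$$
Then
$$\dot X=\begin{bmatrix}-1&-16r\\ -2r&-27r^2\end{bmatrix}=AX,\qquad \det X=r^4\neq0 .$$
Thus every solution has the form $X(t)c$ and tends to zero. On the other hand, $\operatorname{tr}A=-4/r$ and $\det A=-5/r^2$, so the eigenvalues are $1/r$ and $-5/r$. For $n>2$, append the diagonal block $-\mathbb I_{n-2}/r$.

For $n=1$, attractivity means that $\int_0^tA\to-\infty$. Hence $A$ is unbounded, and the limit of $|A|$ must be $\infty$. By continuity $A$ has constant sign near $\tau$, and the integral shows that this sign is negative. ∎

**Corollary 1.** *The assertions in Corollaries 2 and 3 of Shakouri (2022) that the frozen system is asymptotically stable are false.*

**Proof.** Take the plant $\dot x=u$ in $\mathbb R^2$ and the feedback $u=A(t)x$ with $A$ as in (2). The loop is PTA, and the input $u=\dot Xc$ is bounded. The frozen loop is unstable for every freezing time. ∎

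**Remark 1 (origin of the example).** In the coordinates $z=\operatorname{diag}(1,1/r)x$, system (2) becomes
$$\dot z=\frac1rBz,\qquad B=\begin{bmatrix}7&-8\\9&-10\end{bmatrix},$$
and $B$ has eigenvalues $-1$ and $-2$. However, $rA(t)$ is similar to $B-\operatorname{diag}(0,1)$. Subtracting a nonnegative diagonal matrix can destabilize a Hurwitz matrix. This is the mechanism of the diffusion-driven instability of Turing (1952).

**Remark 2 (the faulty step).** The original proof takes $P(t)$ with
$$\dot P+A^TP+PA<0,\qquad \lambda_{\min}(P)\to\infty.\tag{3}$$
It argues that $v^T\dot Pv\to\infty$ for each fixed $v\ne0$, and infers that $\dot P$ is eventually positive definite. This inference fails, because a negative direction can move with $t$.

For (2), take $P=rX^{-T}X^{-1}$. Then $\dot P+A^TP+PA=-X^{-T}X^{-1}$ and $\lambda_{\min}(P)=r/\|X\|^2\to\infty$, so (3) holds. For fixed $v\neq0$, the rational function $v^TPv$ tends to $+\infty$, and hence so does its derivative. Yet an eigenvector $v(t)$ of $A(t)$ for the eigenvalue $1/r$ satisfies, by (3),
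$$v(t)^T\dot Pv(t)<-\tfrac2r\,v(t)^TPv(t)<0 .$$

For Problem 2 we use the classical Puiseux expansion of eigenvalues. The cited source treats holomorphic matrices, and the form below follows by applying it to $r^kA$ for large $k$.

**Lemma 1** (Kato 1980, Chapter II, §1.2). *If the entries of $A$ are meromorphic at $\tau$, then near $\tau$ its eigenvalues are given by $n$ series, each belonging to $\mathcal K_m$ for some $m\le n$.*

**Theorem 2.** *Let (1) be PTA with entries meromorphic at $\tau$. Suppose that $M$ is bounded or, more generally, that*
$$\liminf_{s\to\tau^-}\,(\tau-s)^{1/n}M(s)=0.\tag{4}$$
*Then there is $c>0$ such that $\lambda_{\max}(A(t))\le-c/(\tau-t)$ near $\tau$. In particular, $A(t)$ is Hurwitz near $\tau$.*

**Proof.** Let $\lambda\in\mathcal K_m$ be one of the series in Lemma 1. It suffices to show that the leading term of $\operatorname{Re}\lambda$ is $-ar^{-\kappa}$ with $a>0$ and $\kappa\ge1$.

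Suppose not. Then $\operatorname{Re}\lambda$ is either nonnegative or integrable near $\tau$. In both cases, for all $s$ near $\tau$,
$$E(t)=\exp\Big(-\int_s^t\lambda\Big)\quad\text{satisfies}\quad |E(t)|\le2\ \text{ on }[s,\tau).$$

The matrix $A-\lambda\mathbb I_n$ is singular over the field $\mathcal K_m$, so $wA=\lambda w$ for a nonzero row vector $w$ with entries in $\mathcal K_m$. After multiplying $w$ by a power of $r^{1/m}$, we have
$$w=w_0+w_1r^{1/m}+w_2r^{2/m}+\cdots,\qquad w_0\ne0 .$$
Hence $\int_s^\tau\|\dot w\|=O\big((\tau-s)^{1/m}\big)=O\big((\tau-s)^{1/n}\big)$.

Since $wA=\lambda w$,
$$\frac{d}{dt}\big[E(t)w(t)\Phi(t,s)\big]=E(t)\dot w(t)\Phi(t,s).$$
The bracket equals $w(s)$ at $t=s$, and it tends to zero as $t\to\tau^-$ by attractivity. Integration gives
$$\|w(s)\|\le2M(s)\int_s^\tau\|\dot w(t)\|\,dt.\tag{5}$$
As $s\to\tau^-$, the left side tends to $\|w_0\|>0$, while the right side has lower limit zero by (4). This is a contradiction. ∎

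**Corollary 2.** *Under the assumptions of Theorem 2, there is $\varepsilon>0$ such that freezing $A$ permanently at any $t_s\in[\tau-\varepsilon,\tau)$ gives an exponentially stable system with bounded coefficients. For each $x(0)\ne0$ and all sufficiently small $\sigma>0$, the first time at which $\|x(t)\|\le\sigma$ lies in this interval.*

**Proof.** The first statement follows from Theorem 2. For the second, take $\sigma<\min_{0\le t\le\tau-\varepsilon}\|x(t)\|$. This minimum is positive because $\Phi(t,0)$ is invertible. ∎

**Remark 3 (neither assumption can be dropped).** System (2) is meromorphic, so Theorem 1 shows that (4) cannot be omitted.

Nor can meromorphy be replaced by the limit condition of Claim S. Consider
$$A(t)=\frac1r\begin{bmatrix}-4&3+2\sin\ln r\\ 3+2\sin\ln r&-4\end{bmatrix}.$$
Every entry tends to infinity in modulus. The constant orthogonal eigenvectors $(1,1)^T$ and $(1,-1)^T$ have eigenvalues $(-1+2\sin\ln r)/r$ and $(-7-2\sin\ln r)/r$. The corresponding modes are $re^{2\cos\ln r}$ and $r^7e^{-2\cos\ln r}$. Therefore
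$$\|\Phi(t,s)\|\le e^4\,\frac{\tau-t}{\tau-s},\qquad s\le t<\tau,$$
so the system is PTA with bounded overshoot. Nevertheless $\lambda_{\max}(A(t))=1/r$ whenever $\sin\ln r=1$, and these times accumulate at $\tau$. Thus Claim S fails even for symmetric systems whose decay is uniform in the initial time.

**Remark 4 (other gain profiles).** If $M$ is bounded, the Hurwitz conclusion also holds for PTA systems whose entries are definable in an o-minimal expansion of the real field. This includes entries built from real powers, $\exp$ and $\ln$ (Wilkie 1996).

Indeed, definable choice and the $C^1$ monotonicity theorem (van den Dries 1998) provide a rightmost eigenvalue $\lambda$ and a unit left eigenvector $w$ whose real and imaginary coordinates are $C^1$ and monotone near $\tau$. Then $\int_s^\tau\|\dot w\|\to0$. If $\operatorname{Re}\lambda\ge0$ near $\tau$, the derivation of (5) applies and gives a contradiction. Since $\operatorname{Re}\lambda$ is monotone, it is negative near $\tau$.

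**Remark 5 (scope).** Condition (4) fails for every PTA loop $\dot x=(F+GK(t))x$ with $\operatorname{rank}G<n$. To see this, take a unit row vector $g$ with $gG=0$ and the solution with $x(s)=g^T$. Then
$$1=\Big|\int_s^\tau gFx\,dt\Big|\le\|F\|\,(\tau-s)M(s).$$
Aldana-López et al. (2021) observed a related loss of uniform stability for differentiators with unbounded gains.

For the most common underactuated loops, frozen-time stability can be tested directly from the gains.

**Theorem 3.** *Let $(F,G)$ be a single-input pair in controllable canonical form, where $F$ has an arbitrary last row $(f_1,\dots,f_n)$. Let $K=(K_1,\dots,K_n)$ satisfy $r^{n+1-i}K_i(t)\to-k_i\in\mathbb R$ as $t\to\tau^-$, and put*
$$q(z)=z^n+k_nz^{n-1}+\dots+k_2z+k_1 .$$
*If all roots of $q$ have negative real part, then $F+GK(t)$ is Hurwitz near $\tau$. If some root has positive real part, then $\lambda_{\max}(F+GK(t))\to+\infty$.*

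**Proof.** The closed-loop matrix is a companion matrix, so
$$\det\big(z\mathbb I_n-r(F+GK)\big)=z^n-\sum_{i=1}^nr^{n+1-i}(f_i+K_i)z^{i-1}.$$
The coefficients converge to those of $q$. Hence the eigenvalues of $r(F+GK)$ converge to the roots of $q$. ∎

## 4 Example

Let $n=4$ and
$$K(t)=-\big[\,k_1/r^4,\ \ k_2/r^3,\ \ k_3/r^2,\ \ k_4/r\,\big],\qquad k_i>0.\tag{6}$$
By the Routh–Hurwitz criterion, all roots of $q$ have negative real part if and only if
$$\Delta=k_2k_3k_4-k_2^2-k_1k_4^2>0 .$$

First consider the controller in Section 4 of Shakouri (2022), which has a design parameter $\alpha>0$. With $\beta=1/\alpha$, it is (6) with
$$k_1=\beta^4,\quad k_2=4\beta^3-6\beta^2+4\beta-1,\quad k_3=6\beta^2-12\beta+7,\quad k_4=4\beta-6 .$$
Expansion gives
$$\Delta=64\beta^4(\beta-3)^2+\beta^2(320\beta^2-1072\beta+708)-260\beta+41 .$$
For $\beta\ge3$, all $k_i$ are positive and $\Delta\ge372\beta^2-260\beta+41>0$. By Theorem 3, the frozen loop is Hurwitz near $\tau$ for every $0<\alpha\le1/3$ and every last row of $F$. This confirms the eventual frozen-time stability reported there for $\alpha=0.1$.

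The same gain structure can also fail. Apply (6) to the chain of integrators $y^{(4)}=u$, with $x=(y,\dot y,\ddot y,y^{(3)})^T$ and
$$(k_1,k_2,k_3,k_4)=(10^6,\ 17919,\ 2047,\ 14).$$
The closed loop is an Euler equation. The function $y=r^\nu$ solves it exactly when $\nu$ is a root of
$$\begin{aligned}&\nu(\nu-1)(\nu-2)(\nu-3)-k_4\nu(\nu-1)(\nu-2)+k_3\nu(\nu-1)-k_2\nu+k_1\\&\qquad=(\nu^2-10\nu+1000)^2 .\end{aligned}$$
The solutions are thus spanned by the real and imaginary parts of $r^\nu$ and $r^\nu\ln r$, where $\nu=5+\mathrm i\sqrt{975}$. It follows that $y^{(j)}=O(r^{5-j}|\ln r|)$ for $0\le j\le4$. Both the state and the input tend to zero, and the hypotheses of Claim S hold.

However, $\Delta=-3\,567\,859<0$. The polynomial $q$ has no root on the imaginary axis, since $q(0)\ne0$ and a root $\mathrm i\omega\neq0$ would force $\omega^2=k_2/k_4$ and then $\Delta=0$. So $q$ has a root with positive real part. Here $\det(z\mathbb I_4-r(F+GK))=q(z)$ exactly, and therefore the frozen loop is unstable at every $t<\tau$.

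## 5 Conclusions

Prescribed-time attractivity and the existence of entrywise limits imply frozen-time stability for continuous scalar systems, but not in any higher dimension. The implication fails even for an integrator chain with power-law gains and bounded input. It is restored for meromorphic systems satisfying the overshoot condition (4). For single-input canonical-form loops with power-law gains, the polynomial $q$ should be checked before the gains are frozen.
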